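# Tight Approximation Bounds for Risk Reduction in Coherent Decision Trees with Augmented Resources

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how closely a polynomial-time algorithm can approach the minimum risk in the decision tree model of Sherali, Dalkiran, and Glickman when it may spend $\alpha$ times the given resources. The resources may obey any number of linear constraints. We assume coherence: in some optimal plan, the failure of a controllable safety feature never lowers the expected loss. For event trees with $n$ outcomes, fixed losses, and failure probabilities at most $\bar p\le 1/2$, there is a sharp threshold. If $\alpha\ge 1/(1-\bar p)$, a convex relaxation comes within a factor $(1+\epsilon)n^{1/\alpha}$ of the original optimum, and the factor $n^{1/\alpha-\epsilon}$ is NP-hard to achieve. For any smaller $\alpha$, even the factor $2^{n^{1-\epsilon}}$ is NP-hard. More generally, we find the exact threshold and exponent for every $\bar p<1$, for linearly or exponentially reducible losses, and for decision trees of any fixed width $W$, the number of strategies needed to reach all outcomes. For fixed $\bar p$, a multiplier $\alpha=O(W\epsilon^{-2}\ln n)$ yields the factor $1+\epsilon$. These hardness results use investments that are shared among nodes. We also prove that coherence cannot be dropped, and we obtain the tight exponent $1/\alpha$, by a randomized algorithm, for fault trees with $n$ listed cut sets and exponentially reducible probabilities.

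*Subject classifications:* Decision analysis: risk. Programming: nonlinear. Analysis of algorithms: computational complexity.

## 1 Introduction

This paper concerns the allocation of safety resources in a system described by a *decision tree*. Starting from an initiating hazard, the system passes through *event-points*, where a safety feature succeeds or fails, and *decision-points*, where the planner picks an alternative. It ends at a leaf that carries a loss. Sherali, Dalkiran, and Glickman (2008) formulate Problem DTO, in which the planner selects the alternatives and also buys reductions in the log-odds of failure and in the losses. They solve this nonconvex program by a convergent branch-and-bound method. Their analysis leaves open what can be guaranteed in polynomial time.

We answer this question in terms of resources. An algorithm may spend $\alpha\ge1$ times the available resources, and its result is compared with the optimum for the original resources. Let the tree have $n$ leaves and failure probabilities at most $\bar p<1$. Let its *width* $W$ be the least number of strategies that together reach every leaf, so that event trees have $W=1$. Put

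$$\kappa=\alpha/W\ \text{ for fixed or exponentially reducible losses},\qquad \kappa=\alpha/W-1\ \text{ for linearly reducible losses}.$$

For coherent instances with arbitrary polyhedral resource constraints, and for fixed $\alpha$, $W$, $\bar p$, and $\epsilon>0$, we prove the following.

| Regime | Factor achieved in polynomial time | Factor that is NP-hard |
|---|---|---|
| $\kappa\ge 1/(1-\bar p)$ | $(1+\epsilon)Wn^{\theta}$ | $n^{\theta-\epsilon}$ |
| $\kappa< 1/(1-\bar p)$ | — | $2^{n^{1-\epsilon}}$ |

The exponent $\theta$ is given by the entropy formula (3), and it equals $1/\kappa$ when $\bar p\le1/2$. For example, consider coherent event trees with fixed losses and $\bar p=1/2$. Twice the resources guarantee a factor of about $\sqrt n$, whereas $1.99$ times the resources cannot guarantee $2^{n^{0.99}}$ unless P = NP. The algorithm uses no branching, and its guarantee does not depend on the number of resources or on the range of the losses.

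Sherali, Desai, and Glickman (2008) introduce the event tree version of the model, and Lunday et al. (2010) study a nested version. Both develop branch-and-bound methods. In reliability allocation, Kettelle (1962) treats exponential returns on investment by minimizing the sum of the stage unreliabilities, which is accurate for reliable series systems. Chern (1992) proves that exact redundancy allocation is NP-hard, and Majety et al. (1999) give integer programming methods for discrete component choices.

The closest approximation results also enlarge a budget or a tolerance. Swamy (2011) and Xie and Ahmed (2020) obtain such results for covering problems with probabilistic constraints. Babay et al. (2022) come within $1+O(\epsilon)+o(1)$ of the least expected size of an epidemic, using logarithmically more budget, when the expected number of transmission paths is polynomial. Our logarithmic corollary is of this kind. To our knowledge, the exact exponent and threshold above are new, as is any polynomial-time guarantee of this type for Problem DTO with general resource constraints.

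We use several established devices: inequalities in the style of McCormick (1976), perspective functions (Ceria and Soares 1999), filtering (Lin and Vitter 1992), rounding as a source of cuts (Carr et al. 2000), and the sampling method of Karp et al. (1989). The main new ingredients are a reverse inequality for the relaxation (Proposition 3) and a reduction that attains the same exponent (Proposition 8).

Section 2 formulates the problem and its relaxation. Section 3 develops the algorithm, and Section 4 proves the matching hardness results. Section 5 treats fault trees, and Section 6 closes with open questions.

## 2 Model Formulation and Convex Relaxation

Consider a tree with root $0$ and the following notation.

- $\tau$: the set of leaves, with $n=|\tau|\ge2$. The subtree at node $k$ has $n_k$ leaves.
- $I_e$: the set of event-points. Event-point $i$ has a success child $i^+$ and a failure child $i^-$. All other internal nodes are decision-points.
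- $S_{1j}$, $S_{2j}$: the event-points that fail and succeed, respectively, on the path to leaf $j$.
- $\Lambda$: the set of node vectors $\phi\ge0$ with $\phi_0=1$, with $\phi_{i^+}=\phi_{i^-}=\phi_i$ at each event-point, and with $\phi_k$ equal to the sum over its children at each decision-point. The binary points of $\Lambda$ are the *strategies*.
- $c_k\ge0$: the fixed cost incurred when $\phi_k=1$.
- $u_i\in[0,U_i]$: the reduction in log-odds at event-point $i$. The failure probability is $p_i(u_i)=1/(1+e^{u_i-a_i})$, and we write $\bar p_i=p_i(0)$ and $\underline p_i=p_i(U_i)$.
- $v_j\in[0,1]$: the mitigation at leaf $j$. The loss is $l_j(v_j)=\underline l_j+\Delta_j(1-v_j)$, where $\underline l_j>0$ and $\Delta_j\ge0$.
- $Q$: the set of affordable pairs $(u,v)$ within these bounds, given as the projection of an explicit nonempty rational polytope.

The data $a_i,U_i,\underline l_j,\Delta_j,c_k$ are rational. A *plan* consists of a strategy $\phi$ and a pair $(u,v)\in Q$. Problem DTO is to minimize, over all plans,

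$$Z(\phi,u,v)=\sum_k c_k\phi_k+\sum_{j\in\tau}\phi_j\,l_j(v_j)\,\mu_j(u),\qquad \mu_j(u)=\prod_{i\in S_{1j}}p_i(u_i)\prod_{i\in S_{2j}}\bigl(1-p_i(u_i)\bigr). \tag{1}$$

Let $Z^*$ be the optimal value. This is Model (5) of Sherali, Dalkiran, and Glickman (2008) in different coordinates. There, $u$ and $v$ are linear in the resource allocations. The set $Q$ collects the capacities, the budget, the bounds, and their side polyhedron $\mathscr P$, which can tie together nodes that benefit from one investment.

An *$\alpha$-plan* consists of a strategy and a pair $(u,v)$ within the bounds such that $(u,v)\le\alpha(u^0,v^0)$ for some $(u^0,v^0)\in Q$. Thus, it buys $\alpha$ times an affordable allocation and may leave part of it idle. When $\mathscr P$ is the nonnegative orthant, this simply multiplies the capacities and the budget by $\alpha$.

For a plan, let $R_k$ be the expected loss given that node $k$ is reached. The plan is *coherent* if $R_{i^-}\ge R_{i^+}$ at every event-point with $\phi_i=1$ and $U_i>0$. An instance is *coherent* if some optimal plan is coherent.

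**Remark 1.** Suppose that an event tree examines independent components, each at most once on a path, and that each component has one failure probability throughout the tree. If the loss is a fixed nondecreasing function of the set of failed components, then every plan is coherent. Hence, the definition covers the coherent systems of Barlow and Proschan (1975). □

Three parameters govern the results.

- $W$: an upper bound on the width $W_0$. Here $W_k$ equals $1$ at a leaf, the maximum over the children at an event-point, and the sum over the children at a decision-point.
- $\lambda\in\{0,1\}$: the loss model. We take $\lambda=0$ for fixed losses ($v=0$ throughout $Q$) and $\lambda=1$ otherwise. Exponential losses are covered in Remark 3.
- $\bar p=P(0)$, where $P(y)=1/(1+e^{y-\bar a})$ and $\bar a$ is a rational upper bound on all $a_i$.

Since the derivative of $\ln p_i(y)$ is $-(1-p_i(y))$, we have

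$$\bar p_i\,e^{-y}\le p_i(y)\le \bar p_i\,e^{-(1-\bar p)y},\qquad\forall y\ge0. \tag{2}$$

### 2.1 The Exponent

For $\rho,p\in(0,1)$, let $H(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$ and $D(\rho\|p)=\rho\ln\frac{\rho}{p}+(1-\rho)\ln\frac{1-\rho}{1-p}\ge0$. For $\kappa\ge1/(1-\bar p)$, define

$$\theta=\theta(\kappa,\bar p)=\sup_{0<\rho<1,\ \omega\ge0}\ \frac{\rho\,\omega-D\bigl(\rho\,\|\,P(\kappa\omega)\bigr)}{H(\rho)}. \tag{3}$$

**Proposition 1.** We have $1/\kappa\le\theta\le 1/(\kappa(1-\bar p))\le1$, and $\theta=1/\kappa$ if $\bar p\le1/2$. Moreover, for $\omega\ge0$, $p=P(\kappa\omega)$, and $0<y<1$,

$$p\,e^{\omega}y^\theta+(1-p)(1-y)^\theta\le1. \tag{4}$$

**Proof.** Take $\rho=P(\kappa\omega)$ and let $\omega\to\infty$. Then $H(\rho)/\rho=\kappa\omega+O(1)$, so $\theta\ge1/\kappa$.

Next, suppose that $\omega\le-\sigma\ln p$ for some $\sigma\in[0,1]$. Since $-\rho\ln p\le H(\rho)+D(\rho\|p)$, we get $\rho\omega-D(\rho\|p)\le\sigma H(\rho)$. By (2) applied to $P$, we may always take $\sigma=1/(\kappa(1-\bar p))$. If $\bar p\le1/2$, then $\bar a\le0$ and $p\le e^{-\kappa\omega}$, so we may take $\sigma=1/\kappa$.

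Finally, let $\Sigma$ be the left side of (4), and put $\rho=pe^\omega y^\theta/\Sigma$. Then $\Sigma=pe^\omega y^\theta/\rho=(1-p)(1-y)^\theta/(1-\rho)$. Averaging the logarithms of these two expressions with weights $\rho$ and $1-\rho$ gives

$$\ln\Sigma=\rho\omega-D(\rho\|p)-\theta\,[H(\rho)+D(\rho\|y)]\le0.\qquad\square$$

### 2.2 Convex Lower Bounds

At each event-point, we replace the two probabilities by one of three pairs of weights, called *modes*.

| Mode | Success weight $w^+$ | Failure weight $w^-$ |
|---|---|---|
| 1 | $1-\bar p_i$ | $\bar p_i e^{-u_i}$ |
| 2 (available only if $U_i>0$) | $1$ | $0$ |
| 3 | $1-\underline p_i$ | $\underline p_i$ |

A *pattern* $\pi$ selects an available mode at every event-point. The product of the weights on the path to leaf $j$ has the form $A_j^\pi e^{-T_j^\pi(u)}$. Here $A_j^\pi\in[0,1]$ is a constant, and $T_j^\pi(u)$ is the sum of $u_i$ over those $i\in S_{1j}$ that are in mode 1.

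For $t\ge0$, let $\Psi(y,t)=ye^{-t/y}$ if $y>0$, and $\Psi(y,t)=0$ otherwise. The tangent inequality for the exponential function gives

$$\Psi(y,t)=\max\Bigl\{0,\ \sup_{z\ge0}e^{-z}[(1+z)y-t]\Bigr\}, \tag{5}$$

where the supremum is attained at $z=t/y$ when $y>0$. Thus $\Psi$ is convex, and the linear functions in (5) have coefficients in $[-1,1]$. Define

$$G^\pi(\phi,u,v)=\sum_kc_k\phi_k+\sum_{j\in\tau}A_j^\pi\Bigl[\underline l_j\,\Psi\bigl(\phi_j,T_j^\pi(u)\bigr)+\Delta_j\,\Psi\bigl(\phi_j-v_j,T_j^\pi(u)\bigr)\Bigr]. \tag{6}$$

The relaxation consists of these functions on the polytope $\Lambda\times Q$.

**Proposition 2.** Each $G^\pi$ is convex on $\Lambda\times Q$, and $G^\pi\le Z$ at every coherent plan.

**Proof.** Convexity follows from (5). Consider a coherent plan. The bracket in (6) vanishes if $\phi_j=0$, and it is at most $l_j(v_j)e^{-T_j^\pi(u)}$ if $\phi_j=1$. It therefore suffices to show that replacing the probabilities by the weights of $\pi$ does not increase the expected loss. This follows by induction from the leaves, provided that every reached event-point satisfies

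$$w^+R_{i^+}+w^-R_{i^-}\le(1-p_i(u_i))R_{i^+}+p_i(u_i)R_{i^-}.$$

In mode 1, neither weight exceeds the corresponding probability, by (2). If $U_i>0$, modes 2 and 3 move weight from $i^-$ to $i^+$, and $R_{i^-}\ge R_{i^+}$. If $U_i=0$, mode 3 is exact. □

The next result reverses this inequality after the investments are scaled up.

**Proposition 3.** Let $\kappa\ge1/(1-\bar p)$. Given $\phi'\in\Lambda$, losses $\hat l_j\ge0$, and a vector $\tilde u\ge0$, put $\hat u_i=\min\{\kappa\tilde u_i,U_i\}$. Then one backward pass through the tree finds a pattern $\pi$ such that

$$\sum_{j\in\tau}\phi_j'\,\hat l_j\,\mu_j(\hat u)\le n^\theta\sum_{j\in\tau}\phi_j'\,\hat l_j\,A_j^\pi e^{-T_j^\pi(\tilde u)}. \tag{7}$$

**Proof.** Regard $\phi'$ as a randomized strategy that moves from decision-point $k$ to its child $k'$ with probability $\phi'_{k'}/\phi'_k$, and arbitrarily if $\phi'_k=0$. Let $R_k$ be the conditional expected loss under this strategy, $\hat u$, and $\hat l$.

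Set $g_j=\hat l_j$ at the leaves. At a decision-point, let $g_k$ be the average over its children under the randomized strategy. At an event-point, let $g_i$ be the maximum of $w^+g_{i^+}+w^-g_{i^-}$ over the available modes, evaluated at $\tilde u_i$. Let $\pi$ record the maximizing modes. The two sums in (7) are then $R_0$ and $g_0$.

We prove $R_k\le n_k^\theta g_k$ by induction from the leaves. The step is immediate at leaves and decision-points. At an event-point with $\hat u_i=U_i$, it follows from mode 3.

In the remaining case, $\hat u_i=\kappa\tilde u_i<U_i$, so mode 2 is available. Put $\gamma=\max\{0,\ g_{i^-}-e^{\tilde u_i}g_{i^+}\}$. Modes 1 and 2 together give

$$g_i\ge g_{i^+}+\bar p_ie^{-\tilde u_i}\gamma. \tag{8}$$

Let $p=p_i(\kappa\tilde u_i)$. By (2), $p\le\bar p_ie^{-\tilde u_i}$. Also, $p=P(\kappa\omega)$ for $\omega=\tilde u_i+(\bar a-a_i)/\kappa\ge\tilde u_i$. Hence (4), with $y=n_{i^-}/n_i$, yields

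$$(1-p)\,n_{i^+}^\theta+p\,e^{\tilde u_i}n_{i^-}^\theta\le n_i^\theta.$$

Combining these facts with the induction hypothesis and (8), we obtain

$$R_i\le(1-p)\,n_{i^+}^\theta g_{i^+}+p\,n_{i^-}^\theta\bigl(e^{\tilde u_i}g_{i^+}+\gamma\bigr)\le n_i^\theta\,(g_{i^+}+p\gamma)\le n_i^\theta g_i.\qquad\square$$

**Remark 2.** Since $pe^{\tilde u_i}\le\bar p$, the same induction proves (7) with $(1+\bar p)^{d_0}$ in place of $n^\theta$ when every path has at most $d_0$ event-points. This replacement carries over to Section 3, and it is much stronger for shallow trees with rare failures. □

### 2.3 Illustrative Example

Consider $N$ identical safety features in series, where the first failure causes a unit loss. For simplicity, give the all-success leaf zero loss and let $\underline p_i=0$. With a uniform investment $u_i=y$, the backward pass gives $g_0\le e^{-y}$. Take $y=(\ln N)/\kappa$. Under the scaled investment $\kappa y$, the true risk is $1-(1+e^{\bar a}/N)^{-N}$, which stays bounded away from zero, whereas $g_0\le N^{-1/\kappa}$. A factor of order $n^{1/\kappa}$ is therefore needed in (7). Section 4 shows that no polynomial-time method has a better exponent unless P = NP.

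## 3 Approximation Algorithm

Fix rational numbers $\alpha\ge1$ and $\eta\in(0,1/W]$. Throughout this section, put

$$\kappa=\alpha\eta-\lambda,\qquad \Gamma=\frac{n^{\theta(\kappa,\bar p)}}{1-\eta(W-1)},\qquad\text{and assume that }\ \kappa\ge\frac1{1-\bar p}. \tag{9}$$

### 3.1 Rounding Scheme: Procedure R

The input is any point $x=(\phi,u,v)\in\Lambda\times Q$.

**Step 1: Filtering.** At each leaf, set $f_j=\phi_j$ if $\phi_j\ge\eta$, and $f_j=0$ otherwise. Extend $f$ toward the root by taking minima at event-points and sums at decision-points. Construct $\phi'\in\Lambda$ from the root by splitting $\phi'_k$ at each decision-point in proportion to the $f$-values of its children.

**Step 2: Scaling.** Set $\hat u_i=\min\{\alpha u_i,U_i\}$ and $\hat v_j=\min\{\alpha v_j,1\}$.

**Step 3: Pattern Selection.** Obtain $\pi$ from Proposition 3, using $\phi'$, $\hat l_j=l_j(\hat v_j)$, and $\tilde u=\alpha u/\kappa$.

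**Step 4: Strategy Selection.** Find a strategy $\hat\phi$ that minimizes the linear function $Z(\cdot,\hat u,\hat v)$ over $\Lambda$. This is possible because the extreme points of $\Lambda$ are binary (Sherali, Dalkiran, and Glickman 2008, Proposition 4). Output $\hat x=(\hat\phi,\hat u,\hat v)$ and $\pi$.

**Proposition 4.** Procedure R is well defined, $\hat x$ is an $\alpha$-plan, and $Z(\hat x)\le\Gamma\,G^\pi(x)$.

**Proof.** We first claim that every node satisfies

$$0\le\phi_k-f_k<\eta W_k,\qquad\text{and}\qquad \phi_k-f_k\le\eta(W_k-1)\ \text{ if }f_k>0.$$

This holds at the leaves. At an event-point, $\phi_k-f_k$ is the larger of the children's differences, and $f_k>0$ requires both children to have positive $f$-values. At a decision-point, the differences add, and $f_k>0$ requires some child to have a positive $f$-value. The claim follows by induction.

Since $\eta W_0\le1$, the claim gives $f_0>0$, and hence $f_0\ge1-\eta(W-1)$. Induction from the root now gives $\phi'_k\le f_k/f_0\le\phi_k/f_0$. In particular, there is nothing to split when $f_k=0$, and $\phi'_j>0$ implies $\phi_j\ge\eta$.

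Consider a leaf with $\phi_j\ge\eta$. Write $T=T_j^\pi(u)$ and $\tilde T=T_j^\pi(\tilde u)=\alpha T/\kappa$. For $y\ge\kappa/\alpha$, we have $\Psi(y,T)\ge ye^{-\tilde T}$. Since $\eta\ge\kappa/\alpha$,

$$\phi_je^{-\tilde T}\le\Psi(\phi_j,T). \tag{10}$$

If $\hat v_j<1$, then $v_j\le\lambda/\alpha$, so $\phi_j-v_j\ge\kappa/\alpha$. Moreover, $\phi_j(1-\alpha v_j)\le\phi_j-v_j$, because $\alpha\phi_j\ge\kappa\ge1$. Therefore

$$\phi_j(1-\hat v_j)e^{-\tilde T}\le\Psi(\phi_j-v_j,T), \tag{11}$$

which also holds trivially if $\hat v_j=1$. By (7), (10), (11), and $\phi'\le\phi/f_0$, we conclude that

$$Z(\hat x)\le Z(\phi',\hat u,\hat v)\le(n^\theta/f_0)\,G^\pi(x)\le\Gamma\,G^\pi(x).$$

Finally, $\hat x$ is an $\alpha$-plan by Step 2. □

### 3.2 Search over the Relaxation

We use the ellipsoid method in the following standard form.

**Proposition 5.** Let $X$ be a nonempty rational polytope, and let $\delta>0$. Suppose that, for each rational $x\in X$, an oracle returns a rational affine function $\ell_x$ whose gradient has norm at most $L$. Then a number of queries polynomial in the encoding length of $X$ and in $\ln(2+L/\delta)$ ensures the following: for every $x^*\in X$, some queried point satisfies $\ell_x(x)\le\ell_x(x^*)+\delta$. The work between queries is polynomial.

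**Proof.** Run the central-cut ellipsoid method (Grötschel et al. 1988, Section 3.2) in the affine hull of $X$. At a center outside $X$, cut with a violated constraint. At a center $x\in X$, query the oracle and retain $\{y:\ell_x(y)\le\ell_x(x)\}$. If $\ell_x$ is constant on $X$, stop, since the assertion then holds.

Choose $\xi\in(0,1]$ with $\xi L\operatorname{diam}(X)\le\delta$. The volume of $x^*+\xi(X-x^*)\subseteq X$ does not depend on $x^*$, and the volume of the ellipsoid falls below it after polynomially many steps. Some query has then cut off a point $y$ of this set, so that $\ell_x(x)<\ell_x(y)\le\ell_x(x^*)+\delta$. □

**Proposition 6. (Main Approximation Result)** Assume (9), and let $0<\epsilon\le1$. An $\alpha$-plan $\hat x$ satisfying

$$Z(\hat x)\le(1+\epsilon)\,\Gamma\,Z(x^*)\quad\text{for every coherent plan }x^*$$

can be found deterministically, in time polynomial in $\ln(1/\epsilon)$ and in the encoding lengths of the instance, $\alpha$, and $\eta$. In particular, if the instance is coherent and $\kappa=\alpha/W-\lambda\ge1/(1-\bar p)$, then the choice $\eta=1/W$ gives

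$$Z(\hat x)\le(1+\epsilon)\,W\,n^{\theta(\kappa,\bar p)}\,Z^*.$$

**Proof.** Let $X$ be $\Lambda\times Q$, together with the auxiliary variables that describe $Q$. Put $\delta=\epsilon\min_j\underline l_j/5$. Every plan has value at least $\min_j\underline l_j$, so $5\delta\le\epsilon Z(x^*)$.

At a query point $x$, apply Procedure R. Steps 1 and 2 use exact rational arithmetic. In Step 3, numerical errors accumulate only additively, since the weights leaving a node sum to at most one. In Step 4, it suffices to approximate the objective coefficients. Polynomially many bits therefore give an $\alpha$-plan $\hat x$ and a pattern $\pi$ with

$$Z(\hat x)\le\Gamma\,(G^\pi(x)+\delta).$$

Rounding the coefficients of the tangents in (5) similarly gives a rational affine function $\ell_x$ with $\ell_x\le G^\pi+\delta$ on $X$ and $\ell_x(x)\ge G^\pi(x)-\delta$. These functions have a common gradient bound of polynomial encoding length.

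For a coherent plan $x^*$, Propositions 5 and 2 provide a query at which

$$G^\pi(x)\le\ell_x(x)+\delta\le\ell_x(x^*)+2\delta\le Z(x^*)+3\delta.$$

At that query, $Z(\hat x)\le\Gamma(Z(x^*)+4\delta)$. Return a generated $\alpha$-plan whose value is within $\delta$ of the best one generated. □

The algorithm never tests coherence. On an arbitrary instance, it competes with the best coherent plan.

**Corollary 1.** For a coherent instance and $0<\epsilon\le1$, an $\alpha$-plan of value at most $(1+\epsilon)Z^*$ can be found in polynomial time with

$$\alpha=O\!\left(\frac{W\ln n}{\epsilon^2(1-\bar p)}\right).$$

**Proof.** Take $\eta=\epsilon/(5W)$, $\kappa=\lceil5\ln n/(\epsilon(1-\bar p))\rceil$, and $\alpha=(\kappa+\lambda)/\eta$. Apply Proposition 6 with tolerance $\epsilon/5$. By Proposition 1, the factor is at most $(1+\epsilon/5)e^{\epsilon/5}/(1-\epsilon/5)\le e^{0.65\epsilon}\le1+\epsilon$. □

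**Remark 3.** Sherali, Dalkiran, and Glickman (2008, Remark 2) also propose losses of the form $b_je^{-v_j}$, with $0\le v_j\le V_j$. We take $V_j$ to be polynomially bounded, as it is when the minimum loss is part of the input. For these losses, all of the above holds with $\lambda=0$.

To see this, treat $b_j$ as a fixed loss and give leaf $j$ two modes, with weights $e^{-v_j}$ and $e^{-V_j}$. Absorb the selected weight into $A_j^\pi e^{-T_j^\pi}$. Neither weight exceeds $e^{-v_j}$, so Proposition 2 remains valid. Scale $v$ in the same way as $u$, so that $\tilde v=\alpha v/\kappa$ and $\hat v_j=\min\{\kappa\tilde v_j,V_j\}$. Then $e^{-\hat v_j}\le\max\{e^{-\tilde v_j},e^{-V_j}\}$, which starts the induction in Proposition 3. Proposition 4 then needs only (10). Fixed losses are a special case, so the hardness results below for $\lambda=0$ apply to this model as well. □

## 4 Matching Hardness Results

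We use the following theorem of Dinur et al. (2005). Fix an integer $d\ge3$ and a small $\epsilon'>0$. Given a $d$-uniform hypergraph $(V,E)$ with positive rational vertex weights $w_\nu$ that sum to one, it is NP-hard to distinguish between these cases:

- **Yes:** some vertex cover has weight at most $\beta=1/(d-1)+\epsilon'$.
- **No:** every vertex cover has weight at least $1-\epsilon'$.

Given $\alpha$ and $d$, choose a rational $\epsilon'$ with $\beta(d-2)\le1-\epsilon'$, and put $\zeta=\alpha/(d-2)$. In the No case,

$$z\ge0\ \text{ and }\ \sum_\nu w_\nu z_\nu\le\alpha\beta\quad\Longrightarrow\quad\text{some edge has }z_\nu\le\zeta\text{ at all its vertices}. \tag{12}$$

Indeed, the set $\{\nu:z_\nu>\zeta\}$ has weight less than $\alpha\beta/\zeta\le1-\epsilon'$, so it is not a cover.

### 4.1 Construction

Fix $\alpha$, $W$, $\bar a$, and $\lambda$, and suppose that $\kappa=\alpha/W-\lambda>0$. Let $d$ be a large multiple of $W$, and put

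$$b=\lambda(\lfloor1/\zeta\rfloor-1),\qquad t=d/W-b.$$

Then $b\zeta\le1-\zeta$, and

$$t\to\infty\quad\text{and}\quad t\zeta\to\kappa\qquad\text{as }d\to\infty. \tag{13}$$

Split each edge into $W$ *blocks*. Each block has $t$ *preventive* vertices $\nu_0,\dots,\nu_{t-1}$ and $b$ *mitigating* vertices. The construction also uses a rational constant $\omega>0$, a positive multiple $m$ of $t$, an integer $s\ge0$, and a small rational $\delta>0$. Write $h=m+s$.

**Gadgets.** Each block has a gadget, which is an event tree that stops at the $m$th failure (an *accident* leaf) or at the $(s+1)$st success, whichever comes first. It has $\binom{h+1}{m}$ leaves. An event-point preceded by $r$ failures within the gadget is in *stage* $r$. It has $a_i=\bar a$ and $U_i=t\omega$, and it is assigned the vertex $\nu(i)=\nu_{r\bmod t}$. Every leaf has $\underline l_j=\delta$. Accident leaves have $\Delta_j=1$, and the others have $\Delta_j=0$.

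**Tree.** Begin with a chain of $|E|$ event-points, one for each edge, joined by their success arcs and ending in a leaf of loss $\delta$. These points have $U_i=0$ and $a_i=\min\{\bar a,0\}-\lceil\ln|E|\rceil$. The failure arc for an edge leads to a decision-point whose alternatives are the $W$ gadgets of that edge. (If $W=1$, it leads directly to the gadget.) Each of these failure arcs is traversed with probability at least

$$e^{a_i}(1+e^{a_i})^{-|E|}\ge e^{a_i-1}\ge\sigma_0/|E|,$$

where $\sigma_0>0$ depends only on $\bar a$. There are no fixed costs. The tree has width $W$, and $n=1+W|E|\binom{h+1}{m}$.

**Resources.** Each vertex is a project, funded at a level $z_\nu\in[0,1]$ under the single budget $\sum_\nu w_\nu z_\nu\le\beta$. In each gadget, impose $0\le u_i\le t\omega z_{\nu(i)}$. At its accident leaves, impose $0\le v_j\le\min\{1,\sum_\nu z_\nu\}$, where the sum is over the mitigating vertices of the block. All other $u_i$ and $v_j$ are zero. These constraints define $Q$. If $\lambda=0$, then $b=0$ and the losses are fixed.

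Define two accident probabilities for a gadget:

- $P_{\rm yes}$: the probability when $m/t$ stages have failure probability $P(t\omega)$ and the others have $\bar p$.
- $P_{\rm no}$: the probability when every stage has failure probability $p'=P(t\zeta\omega)$.

By (14) below, $P_{\rm yes}$ does not depend on which stages are chosen. Since $P_{\rm yes}\ge P(t\omega)^m$, we can take $\delta=2^{-O(m)}$ with $\delta\le P_{\rm yes}$.

**Proposition 7.** The constructed instance is coherent. In the Yes case, $Z^*\le2P_{\rm yes}$. In the No case, every $\alpha$-plan has $Z\ge\sigma_0\zeta P_{\rm no}/|E|$.

**Proof.** Call an allocation in a gadget *staged* if $u_i$ depends only on the stage and $v_j$ has a common value $v$ at the accident leaves. Under such an allocation, let $X_0,\dots,X_{m-1}$ be independent geometric variables, where $X_r$ counts the successes before a failure in stage $r$. After $r$ failures and $s'$ successes, the conditional expected loss is

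$$\delta+(1-v)\Pr[X_r+\dots+X_{m-1}\le s-s']. \tag{14}$$

This is nondecreasing in $r$ and nonincreasing in $s'$. Hence $R_{i^-}\ge R_{i^+}$ throughout the gadget.

Next, any allocation that is componentwise at most a staged allocation has conditional losses $R'_k\ge R_k$. This holds at the leaves. At an event-point, its failure probability $q$ is at least the staged probability $p$, so induction gives

$$R'_i\ge(1-q)R_{i^+}+qR_{i^-}\ge(1-p)R_{i^+}+pR_{i^-}=R_i.$$

Now take an optimal plan with project levels $z$, and raise every $u_i$ and $v_j$ to the largest value that $z$ permits. The result is staged in every gadget. It is therefore both optimal and coherent.

In the Yes case, let $z$ be the indicator vector of the cover. For each edge, select a block that contains a cover vertex. If that vertex is mitigating, set $v_j=1$ at the accident leaves. If it is preventive, set $u_i=t\omega$ in its $m/t$ stages. Either way, the gadget has expected loss at most $\delta+P_{\rm yes}$. Thus $Z^*\le2P_{\rm yes}$.

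In the No case, consider an $\alpha$-plan and apply (12) to $\alpha$ times its underlying project levels. For some edge, all $W$ gadgets have $u_i\le t\zeta\omega$ and $v_j\le b\zeta\le1-\zeta$. Comparing with the staged allocation $u_i=t\zeta\omega$, $v=1-\zeta$ shows that each of these gadgets has expected loss at least $\zeta P_{\rm no}$. The selected one is reached with probability at least $\sigma_0/|E|$. □

### 4.2 The Exponent and the Threshold Are Exact

**Proposition 8. (Main Hardness Result)** Fix rational $\alpha\ge1$ and $\bar a$, an integer $W\ge1$, and $\lambda\in\{0,1\}$. Put $\kappa=\alpha/W-\lambda$, and consider the coherent instances with these parameters.

(a) If $\kappa\ge1/(1-\bar p)$ and $0<\epsilon<\theta$, then it is NP-hard to find an $\alpha$-plan of value at most $n^{\theta-\epsilon}Z^*$.

(b) If $\kappa<1/(1-\bar p)$ and $0<\epsilon<1$, then it is NP-hard to find an $\alpha$-plan of value at most $2^{n^{1-\epsilon}}Z^*$.

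**Proof.** By Proposition 7, it suffices to construct an instance of polynomial size in which

$$\mathrm{Gap}=\frac{\sigma_0\zeta}{2|E|}\cdot\frac{P_{\rm no}}{P_{\rm yes}}$$

exceeds twice the stated factor. Evaluating the algorithm's output to small relative error then distinguishes Yes from No.

(a) By (3) and continuity, there are rational $\rho\in(0,1)$ and $\omega>0$ with

$$\rho\omega-D(\rho\|P(\kappa\omega))>(\theta-\epsilon/2)H(\rho). \tag{15}$$

We take $m=\rho h$ and use the standard bounds $e^{hH(\rho)}/(h+1)\le\binom hm\le e^{hH(\rho)}$.

The quantity $P_{\rm no}$ is the probability of at least $m$ failures in $h$ independent trials with failure probability $p'$. Hence

$$P_{\rm no}\ge\binom hm(p')^m(1-p')^{s}\ge\frac{e^{-hD(\rho\|p')}}{h+1}.$$

For $P_{\rm yes}$, let $B=m/t$. An accident requires the variables $X_r$ of the $B$ protected stages to sum to at most $s$. There are $\binom{s+B}{B}\le\binom hB$ such vectors of values, and each has probability at most $P(t\omega)^B\le e^{(\bar a-t\omega)B}$. Since $\binom hB\le(eh/B)^B$ and $h/B=t/\rho$,

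$$P_{\rm yes}\le\bigl(e^{1+\bar a}t/\rho\bigr)^{B}e^{-m\omega}.$$

Consequently,

$$\ln\frac{P_{\rm no}}{P_{\rm yes}}\ge h\Bigl[\rho\omega-D(\rho\|p')-\frac{\rho}{t}\ln\frac{e^{1+\bar a}t}{\rho}\Bigr]-\ln(h+1).$$

By (13) and (15), we can fix $d$ so that the bracket exceeds $(\theta-\epsilon/2)H(\rho)$. Also, $n\le2W|E|(h+1)e^{hH(\rho)}$ and $\theta\le1$. Therefore, for a constant $\sigma_1>0$,

$$\frac{\mathrm{Gap}}{n^{\theta-\epsilon}}\ge\frac{\sigma_1\,e^{\epsilon hH(\rho)/2}}{|E|^2(h+1)^2}.$$

Take $h=C(1+\lceil\ln|E|\rceil)$, where $C$ is a sufficiently large integer constant for which $\rho C$ is a multiple of $t$. The right side then exceeds $2$, and $n$ is polynomial in $|E|$.

(b) An $\alpha$-plan is also an $\alpha'$-plan for every $\alpha'\ge\alpha$. We may therefore increase $\alpha$, if necessary, so that $0<\kappa<1/(1-\bar p)$. The derivative of $\ln P(\kappa\omega)$ at $\omega=0$ is $-\kappa(1-\bar p)>-1$. Hence some rational $\omega>0$ satisfies $P(\kappa\omega)>\bar pe^{-\omega}$.

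Take $s=0$. Since $P(y)\le\bar pe^{-y}/(1-\bar p)$,

$$P_{\rm no}=P(t\zeta\omega)^m,\qquad P_{\rm yes}\le\bigl[\bar p\,e^{-\omega}(1-\bar p)^{-1/t}\bigr]^m.$$

By (13), we can fix $d$ so that $P_{\rm no}/P_{\rm yes}\ge e^{\sigma_2m}$ for a constant $\sigma_2>0$. Now $n\le3W|E|m$. Taking $m=t(2|E|)^C$ for a sufficiently large integer constant $C$ gives $\mathrm{Gap}>2\cdot2^{n^{1-\epsilon}}$. □

Propositions 1, 6, and 8, with Remark 3, establish the table in Section 1. Without coherence, no constant multiplier gives a polynomial factor.

**Corollary 2.** Fix rational $\alpha\ge1$ and $\bar a$, and let $0<\epsilon<1/2$. For event trees with fixed losses that are not required to be coherent, it is NP-hard to find an $\alpha$-plan of value at most $2^{n^{1/2-\epsilon}}Z^*$.

**Proof.** Use the construction of Proposition 8(b) with $\lambda=0$ and $W=\lceil\alpha\rceil+1$. Replace each decision-point by a chain of $W$ consecutive runs of $N$ event-points, joined by their success arcs. The failure arcs in the $r$th run lead to copies of the $r$th gadget, and the last success arc leads to a copy of the last gadget. Each copy obeys the same resource constraints as its original. The new event-points have $a_i=\bar a$, and each $u_i\in[0,N]$ is free of charge.

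In the No case, every copy belonging to the edge found in (12) has expected loss at least $\zeta P_{\rm no}$. The lower bound is therefore unchanged.

In the Yes case, set $u_i=0$ in the run of the desired gadget and $u_i=N$ in the other runs. The desired gadget is missed with probability at most $WNe^{\bar a-N}+(1-\bar p)^N$. This is at most $\delta$ for some $N=O(m)$, and then $Z^*\le3P_{\rm yes}$.

The gap is thus $\Omega(e^{\sigma_2m}/|E|)$, while $n=O(|E|m^2)$. Choosing $m$ as before completes the proof. □

## 5 Fault Trees

The same exponent arises when a system is described by its cut sets, in which case an equivalent event tree may be exponentially large. Let the basic events occur independently with probabilities $\bar p_ie^{-u_i}$, where the $\bar p_i\in(0,1)$ are rational. Let $u$ range over a nonempty rational polytope $Q$ in the nonnegative orthant. Given a list of $n$ cut sets, let $R(u)$ be the probability that all events in some listed cut set occur, and put $R^*=\min_QR$.

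**Proposition 9.** Let $\alpha\ge1$ be rational.

(a) For $0<\epsilon\le1$, a randomized algorithm finds, with probability at least $2/3$, a point $u\in Q$ with $R(\alpha u)\le(1+\epsilon)n^{1/\alpha}R^*$. Its time is polynomial in the input length and $1/\epsilon$.

(b) For fixed $\alpha$ and $0<\epsilon<1/\alpha$, the factor $n^{1/\alpha-\epsilon}$ is NP-hard to achieve, even when $Q$ is defined by a single budget.

**Proof.** (a) As in Babay et al. (2022), we condition on a baseline scenario and then use a union bound. Let the random set $F$ contain each $i$ independently with probability $\bar p_i$. For a listed cut set $C$, write $u(C)=\sum_{i\in C}u_i$ and $\bar p(C)=\prod_{i\in C}\bar p_i$. Define

$$\psi(F,u)=\max_{C\subseteq F}e^{-u(C)},\qquad g(u)=\mathbb E\,\psi(F,u),$$

where an empty maximum is zero. The events that occur under $u$ can be generated by retaining each $i\in F$ with probability $e^{-u_i}$. Given $F$, the system therefore fails with probability at least $\psi$ under $u$, and at most $\min\{1,n\psi^\alpha\}\le n^{1/\alpha}\psi$ under $\alpha u$. Hence

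$$g(u)\le R(u),\qquad R(\alpha u)\le n^{1/\alpha}g(u),$$

and it suffices to minimize $g$ within a factor $1+\epsilon$.

Draw a listed cut set uniformly, and then draw $F$ conditioned on containing it. The variable

$$Y(u)=\frac{n\,\psi(F,u)}{\sum_{C\subseteq F}\bar p(C)^{-1}}$$

has mean $g(u)$ and satisfies $0<Y(u)\le n\max_C\bar p(C)e^{-u(C)}\le ng(u)$. Let $\hat g$ be the average of independent samples. By Hoeffding's inequality, polynomially many samples ensure $|\ln\hat g-\ln g|\le\delta$ at any specified point, except with exponentially small probability. Moreover, $\ln\hat g$ is convex, because sums and maxima preserve log-convexity, and its subgradients have entries in $[-1,0]$.

Apply Proposition 5 on $Q$, drawing fresh samples at each query and letting $\ell_u$ be a tangent to $\ln\hat g$ at $u$. Let $u^*$ minimize $g$. With probability at least $2/3$, every estimate is accurate both at its query point and at $u^*$. Some query then has $\ln\hat g(u)\le\ln g(u^*)+2\delta$. The query with the smallest estimate therefore has $\ln g(u)\le\ln g(u^*)+3\delta$. Computing with polynomially many bits adds $O(\delta)$, so a small constant multiple of $\epsilon$ serves as $\delta$.

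(b) Use the hypergraph of Section 4. Let $L$ be a positive integer, and choose an integer $J\in[e^L,2e^L]$. For each vertex $\nu$, create $J$ basic events with $\bar p_i=1/2$ and unit investment cost $w_\nu/J$. The budget is $\beta L/\zeta$. For each edge, list all cut sets that take one basic event from each of its vertices. Thus $n\le|E|J^d$.

In the Yes case, invest $L/\zeta$ in every basic event of the cover. Each cut set contains such an event, so $R^*\le|V|Je^{-L/\zeta}$.

In the No case, consider any investment within $\alpha$ times the budget. Let $z_\nu$ be $\zeta/L$ times the average investment at vertex $\nu$. By (12), some edge has average investment at most $L$ at each of its vertices. By Jensen's inequality, the event probabilities at each such vertex sum to at least $Je^{-L}/2\ge1/2$. The system therefore fails with probability at least $(1-e^{-1/2})^d$.

Fix $d$ so that $1/\zeta-1\ge d(1/\alpha-\epsilon/2)$. The gap divided by $n^{1/\alpha-\epsilon}$ is then $\Omega\bigl(e^{\epsilon dL/2}/(|V||E|)\bigr)$. This exceeds $2$ for some $L=O(1+\ln(|V||E|))$, and the instance has polynomial size. □

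## 6 Summary and Conclusions

For coherent decision trees of fixed width with general polyhedral resource constraints, we have determined the worst-case value of additional resources to a polynomial-time algorithm, assuming P ≠ NP. A polynomial approximation factor is attainable exactly when

$$\alpha\ge W\Bigl(\lambda+\frac1{1-\bar p}\Bigr).$$

The best exponent is then given by (3), and it equals $W/(\alpha-\lambda W)$ when $\bar p\le1/2$. A convex relaxation with three modes per event-point attains it. Consequently, no polynomial-time combination of cuts, range reductions, and branching has a better exponent.

Three questions remain. First, our hard decision trees share investments among nodes, and better guarantees may exist when $\mathscr P$ is the nonnegative orthant. Second, Proposition 8 rules out a constant multiplier in Corollary 1, but it does not show that the order $\ln n$ is necessary. Third, we have not tested the relaxation computationally. Since the functions (6) remain valid at coherent plans, they could supply cuts within a branch-and-bound method, and Procedure R could supply augmented plans.
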